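# A Limiting Lagrangean with a Single Limit: Semi-Infinite Convex Programs and Quasianalyticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an algorithm can converge to the value of a smooth convex semi-infinite program without a constraint qualification or a boundedness assumption. The variable ranges over $R^n$, the index set is a finite union of compact boxes, and the algorithm may request approximations to the constraint function and its derivatives.

For a Denjoy–Carleman class closed under differentiation, such an algorithm exists if and only if the class is quasianalytic. In particular, one algorithm converges on all programs with real-analytic constraints, including those that are inconsistent, are unbounded, or have a duality gap. For consistent programs, the multipliers in Jeroslow's limiting Lagrangean can be confined to explicit polytopes, so that its two limiting operations merge into one. The proof rests on a global error bound obtained by resolution of singularities.

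In every non-quasianalytic class, no algorithm converges on all solvable linear programs in three variables, even with randomization and an exact separation oracle. For analytic programs, approximations to a fixed finite number of derivatives do not suffice for a deterministic algorithm.

**Key Words:** 1) Limiting Lagrangean 2) Semi-infinite programming 3) Duality gap 4) Error bound 5) Quasianalytic class

---

We study the program

$$\text{(CP)}\qquad \inf f_0(x)\quad\text{subject to}\quad f(x,t)\le 0\ \ (t\in T),\qquad x\in R^n .$$

Throughout, $T\subset R^m$ is a finite union of disjoint, full-dimensional, closed boxes with rational vertices. The function $f$ is $C^\infty$ near $R^n\times T$ and convex in $x$ for $t\in T$, and $f_0$ is convex and $C^1$. The feasible set is $C$, and the value is $v(P)\in[-\infty,+\infty]$.

For a much wider class of programs of finite value, Jeroslow [10] found $w_0,w_1\in R$ and $w\in R^n$ with

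$$\text{(LL)}\qquad v(P)=\lim_{\theta\searrow0}\ \sup_{\lambda\ge0}\ \inf_x\Big\{(1+\theta w_0)f_0(x)+\theta(wx+w_1)+\sum_t\lambda_tf(x,t)\Big\},$$

where $\lambda$ is finitely supported (see also [2], [4]). His last section considers how (LL) can be used to solve the program, and shows that $w$ is computable when the dimension of a certain cone is known.

A further obstacle remains. The supremum in (LL) is itself a limit, over ever more constraints and ever larger multipliers, and (LL) does not say how far to take it before reducing $\theta$. Some coordination is needed. For example, the program

$$\inf x_1\quad\text{subject to}\quad x_1\ge-1,\qquad tx_1+t^2x_2\ge0\ \ (0\le t\le1)$$

has value $0$, while every finite subprogram that retains $x_1\ge -1$ has value $-1$ (compare [5]). We determine when the two limits can be replaced by one, by this or any other procedure.

A *method* is a Turing machine that prints a sequence of rationals while consulting an oracle. On input $k$, the oracle returns, for each box, a rational polynomial whose derivatives of order at most $k$ are within $2^{-k}$ of those of $f$ for $|x|\le k$. It does the same for $f_0$ to order one. A method *converges on* (CP) if its output tends to $v(P)$ for every such oracle.

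Our results concern the Denjoy–Carleman classes defined in Section 1.

1. One method converges on every program whose constraint function lies in a quasianalytic class (Theorem 4). For consistent programs, (LL) holds along an explicit diagonal (Theorem 3).
2. In a class that is not quasianalytic, no method converges on all solvable linear programs (Theorem 5). There is even a computable Gevrey program whose value is not the limit of any computable sequence (Corollary 2).
3. No method converges on all analytic programs if the order of the derivatives supplied is bounded (Theorem 6).

The positive result is proved as follows. On an affine subspace, a constraint may vanish identically while nearby constraints, though small, still restrict $x$. Convexity shows that this vanishing is governed by a single function of $t$. We make that function a monomial by resolution of singularities and divide it out. After at most $n$ reductions of dimension, we reach either a Slater point or a certificate of inconsistency. Each step can be estimated by finitely many derivatives of $f$.

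The standard convergence theory for discretization and exchange methods uses compactness or regularity assumptions; see [8], [18]. For finitely many analytic convex constraints, the absence of duality gaps is studied in [15], [20]. For singular semidefinite programs, [21] shows how the limiting value depends on the ratio of two perturbations.

Our reduction follows the idea of facial reduction [3], and its use for error bounds follows Sturm [19]. Replacing degenerate constraints by derivatives in $t$ is the idea behind the immobility orders of [11]. Error bounds for analytic systems on compact sets appear in [12]. For *linear* programs with quasianalytic coefficients, convergence along a fixed, fast diagonal can also be deduced from the polynomial boundedness theorem of [16]. Theorem 6 shows that no fixed schedule of penalties handles the nonlinear case. The number of limits needed for a computation is studied in general in [7].

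## Section 1: Dividing Out the Vanishing Constraints

Let $1=M_0\le M_1\le\cdots$, with $M_{k+1}/M_k$ nondecreasing and at most $A^{k+1}$ for some $A$. A smooth function $\varphi$ is in the *Denjoy–Carleman class* $C^M$ if, on each compact set, there is a $K$ with

$$|\partial^\alpha\varphi|\le K^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha .$$

The class is closed under sums, products, derivatives and affine substitutions. It is *quasianalytic* if

$$\sum_k \frac{M_k}{(k+1)M_{k+1}}=\infty.$$

The choice $M_k=1$ gives the real-analytic functions. The choice $M_k=k!$ gives a Gevrey class, which is not quasianalytic.

We use three facts about a quasianalytic class. The first follows from the Denjoy–Carleman theorem, and the others are due to Bierstone and Milman [1].

**(F1)** A $C^M$ function on a connected open set that vanishes on a nonempty open subset vanishes identically.

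**(F2)** Let finitely many $C^M$ functions, none identically zero, be given on a connected open set $U\subset R^m$. Each compact subset of $U$ is covered by the images of finitely many smooth maps $\pi:[-1,1]^m\to U$ such that each given function, composed with $\pi$, is a monomial times a smooth function without zeros.

**(F3)** If the only zero of $\varphi\in C^M(R^d)$ is the origin, then $|\varphi(y)|\ge c|y|^q$ for $|y|\le1$, with some $c>0$ and $q\ge 1$.

**In Sections 1–3 we assume that $f$ belongs to a quasianalytic class.** Put

$$g(x)=\max\{0,\ \max_{t\in T}f(x,t)\},\qquad \|f\|_{p,R}=\max\{|\partial^\alpha f(x,t)|:\ |\alpha|\le p,\ |x|\le R,\ t\in T\}.$$

The letter $K$ denotes constants that depend on the program.

**Lemma 1:** Let $L\subseteq R^n$ be a nonempty affine subspace. There is a finite, possibly empty, set of *charts* $(\pi,\beta,F)$, with $\pi:[0,1]^m\to T$ smooth, $\beta$ a multi-index, and $F$ smooth on $L\times[0,1]^m$, such that

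$$f(x,\pi(\tau))=\tau^\beta F(x,\tau)\qquad(x\in L).\tag{1}$$

They have the following properties.

(a) If $t\in T$ is in the image of no chart, then $f(\cdot,t)\equiv0$ on $L$.

(b) Each $F(\cdot,\tau)$ is convex and not identically zero on $L$. It is the restriction to $L$ of a finite linear combination of the functions $\partial_t^\alpha f(\cdot,\pi(\tau))$.

(c) There are $K$ and $p$ such that, for all charts, all $\tau$, and all $x\in L$,

$$F(x,\tau)\le K\,(1+\|f\|_{p,|x|})\,\min\{1,g(x)\}^{1/p}.$$

**Proof:** Let $y_1,\dots,y_{d+1}$ be the vertices of a simplex spanning $L$, and let $y_0$ be its barycenter. Let $B$ be a ball of $L$ about $y_0$ inside the simplex, and put

$$s(t)=\sum_{i=0}^{d+1} f(y_i,t)^2 .$$

For $x\in B$ and $t\in T$, convexity gives $f(x,t)\le\sqrt{s(t)}$ and $f(x,t)\ge2f(y_0,t)-f(2y_0-x,t)$. Hence

$$|f(x,t)|\le3\sqrt{s(t)}\qquad(x\in B,\ t\in T).\tag{2}$$

Fix a box $Q$ of $T$. If $s\equiv0$ on $Q$, then $f\equiv0$ on $L\times Q$ by (2) and (F1), and $Q$ needs no chart.

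Otherwise, apply (F2) near $Q$ to $s$ and the $2m$ affine functions defining $Q$. These functions have constant signs on each open orthant of $[-1,1]^m$. Retain the orthants that are mapped into $Q$. The images of their closures cover the interior of $Q$, and so, being compact, cover $Q$. After reflections, each retained orthant is $[0,1]^m$. Since $s\circ\pi\ge0$ on the whole cube, we have $s\circ\pi=u(\tau)\tau^{2\beta}$ with $u>0$.

Put $H(x,\tau)=f(x,\pi(\tau))$. By (2), $|H(x,\tau)|\le K\tau^\beta$ for $x\in B$. For these $x$, therefore,

$$\partial_{\tau_i}^jH(x,\tau)=0\qquad\text{when }\tau_i=0\text{ and }j<\beta_i.\tag{3}$$

For fixed $\tau$, the left side is a linear combination of $t$-derivatives of $f$, so it is $C^M$ in $x$. By (F1), equation (3) holds for all $x\in L$.

Apply Taylor's formula with integral remainder in each $\tau_i$ in turn. This gives (1), with $F(x,\tau)$ a weighted integral of $\partial_\tau^\beta H$ over the points $(x,r_1\tau_1,\dots,r_m\tau_m)$, $0\le r_i\le1$. If $p$ exceeds every $|\beta|$, it follows that

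$$|F(x,\tau)|+|\nabla_\tau F(x,\tau)|\le K\|f\|_{p,|x|}.\tag{4}$$

Property (a) is clear. The function $F(\cdot,\tau)$ is convex when all $\tau_i>0$, and for all $\tau$ by continuity. Continuity also gives $\sum_iF(y_i,\tau)^2=u(\tau)>0$. Put $\beta'_i=\beta_i$ if $\tau_i=0$, and $\beta_i'=0$ otherwise. Then

$$\partial_\tau^{\beta'}H(x,\tau)=\beta'!\,\tau^{\beta-\beta'}F(x,\tau),$$

and the factor multiplying $F$ is positive. This proves (b).

If $g(x)\ge1$, then (c) follows from (4). Otherwise, take $g(x)^{1/p}<\eta\le1$ and put $\tau_i'=\max\{\tau_i,\eta\}$. By (1),

$$F(x,\tau')\le g(x)\eta^{-|\beta|}\le\eta.$$

By (4), $F(x,\tau)\le\eta+K\|f\|_{p,|x|}\eta$. Now let $\eta$ decrease to $g(x)^{1/p}$.

Q.E.D.

Let $\mathcal F(L)$ be the family of all functions $F(\cdot,\tau)$ in Lemma 1. By (1), (a) and (c),

$$C\cap L=\{x\in L:\ F(x)\le0\text{ for all }F\in\mathcal F(L)\}.\tag{5}$$

We write $G_L(x)$ for the largest of $0$ and the numbers $F(x)$, $F\in\mathcal F(L)$.

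## Section 2: A Substitute for the Constraint Qualification

We begin with a standard consequence of Helly's theorem.

**Lemma 2:** Consider a nonempty, jointly continuous family of convex functions on $L$, indexed by a compact metric space. If its pointwise maximum is nonnegative, then some convex combination of at most $n+1$ members is nonnegative on $L$.

**Proof:** The system $F+1/R\le0$, with $F$ ranging over the family, has no solution in the compact set $\{x\in L:|x|\le R\}$. By [14, Theorem 21.3], a convex combination of at most $n+1$ members is at least $-1/R$ on that set. Let $R\to\infty$ along a sequence on which the weights and indices converge.

Q.E.D.

**Theorem 1:** There are nonempty affine subspaces $R^n=L_0\supsetneq L_1\supsetneq\dots\supsetneq L_r\supseteq C$ and constants $K,q$ with

$$\operatorname{dist}(x,L_{j+1})\le K\big(G_{L_j}(x)+G_{L_j}(x)^{1/q}\big)\qquad(x\in L_j,\ j<r),\tag{6}$$

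such that one of the following holds.

(A) There are $x^0\in L_r$ and $c>0$ with $F(x^0)\le-c$ for all $F\in\mathcal F(L_r)$.

(B) Some finite nonnegative combination $\varphi$ of members of $\mathcal F(L_r)$ is positive everywhere on $L_r$.

The program is consistent in case (A) and inconsistent in case (B).

**Proof:** Suppose that $L=L_j\supseteq C$ has been constructed and satisfies neither (A) nor (B). Since (A) fails, Lemma 2 gives a combination $\varphi=\sum\lambda_iF_i\ge0$ on $L$, with $\lambda_i>0$ and $\sum\lambda_i=1$. In particular, $\varphi\le G_L$.

Suppose first that $\varphi\not\equiv0$. Its zero set $Z$ is convex, and is nonempty because (B) fails. By (F1), $Z$ contains the line through any two of its points. Thus $Z$ is a proper affine subspace of $L$.

A finite convex function that is constant on one line is constant on all parallel lines [14, Section 8]. So $\varphi$ is invariant under translations along $Z$. Apply (F3) on an orthogonal complement of $Z$ in $L$, and use convexity outside the unit ball. For some $c'>0$,

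$$\varphi(x)\ge c'\min\{\operatorname{dist}(x,Z)^q,\ \operatorname{dist}(x,Z)\}.$$

Hence $L_{j+1}=Z$ satisfies (6).

Suppose next that $\varphi\equiv0$. Then $-F_1$ is a nonnegative combination of the other $F_i$. So $F_1$ is affine and $|F_1|\le KG_L$. By Lemma 1(b) it is not zero, and it is not a nonzero constant because (B) fails. The hyperplane $L_{j+1}=\{x\in L:F_1(x)=0\}$ therefore satisfies (6).

In both cases $C\subseteq L_{j+1}$, by (5) and (6). The dimension falls at each step, so the construction stops. The last assertion follows from (5).

Q.E.D.

One consequence is a Kuhn–Tucker theorem without a constraint qualification, in which the multipliers act on $t$-derivatives of $f$ at no more than $n$ indices.

**Corollary 1:** If $v(P)$ is finite, there are at most $n$ members $F_i\in\mathcal F(L_r)$ and scalars $\lambda_i\ge0$ with $f_0+\sum\lambda_iF_i\ge v(P)$ on $L_r$.

**Proof:** Apply Lemma 2 to $\mathcal F(L_r)$ together with $f_0-v(P)$. Evaluation at $x^0$ shows that the weight of $f_0-v(P)$ is positive. Divide by that weight.

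Q.E.D.

The next result is the error bound. Its exponent is the same on all of $R^n$, and its constant grows in a way that can be read from the data. For a positive integer $N$, put

$$\Gamma_N(x)=2+|x|+\|f\|_{N,|x|+N},\qquad \Delta_N(x)=\Gamma_N(x)^N\min\{1,g(x)\}^{1/N}.$$

Both quantities are nondecreasing in $N$. Let $\Pi_L$ denote orthogonal projection onto $L$.

**Theorem 2:** There is an $N$ such that the following hold for all $x\in R^n$. If (CP) is consistent, then

$$\operatorname{dist}(x,C)\le\Delta_N(x).\tag{7}$$

If it is inconsistent, then, with $L=L_r$ and $\varphi$ as in (B),

$$\operatorname{dist}(x,L)\le\Delta_N(x)\qquad\text{and}\qquad\varphi(\Pi_Lx)\le\Delta_N(x).\tag{8}$$

**Proof:** Fix $x^0\in L_r$, using the given point in case (A). Put $x_0=x$ and $x_{j+1}=\Pi_{L_{j+1}}x_j$. Then $x_r=\Pi_{L_r}x$ and $|x_j-x^0|\le|x-x^0|$.

Choose a positive integer $N_0\ge 2|x^0|$ that is at least the integer $p$ of Lemma 1 for every $L_j$. Put $\Gamma=\Gamma_{N_0}(x)$ and $\delta=\min\{1,g(x)\}$. Call a nonnegative quantity *small* if it is at most $K\Gamma^a\delta^b$, with positive $K,a,b$ independent of $x$. Sums, positive powers and $\Gamma$-multiples of small quantities are small.

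The quantity $g(x_0)\le\Gamma\delta$ is small. If $g(x_j)$ is small, then so is $G_{L_j}(x_j)$, by Lemma 1(c). For $j<r$, inequality (6) then shows that $|x_{j+1}-x_j|$ is small, and hence so is

$$g(x_{j+1})\le g(x_j)+\sqrt n\,\Gamma\,|x_{j+1}-x_j|.$$

By induction, $|x-x_r|$ and $\varepsilon=G_{L_r}(x_r)$ are small.

In case (B), $\varphi(x_r)\le K\varepsilon$. In case (A) we use the familiar step toward a Slater point [13]. The point

$$y=x_r+\frac{\varepsilon}{\varepsilon+c}(x^0-x_r)$$

is feasible by (5), and $|y-x_r|\le K\Gamma\varepsilon$.

Since $\Gamma\ge2$ and $\delta\le1$, each small quantity is at most $\Delta_N(x)$ for large $N$.

Q.E.D.

## Section 3: The Main Result

We first specify the multipliers. Put $D_k=\max_{|x|\le2k}|\nabla f_0(x)|$. Call a positive sequence $\rho_k$ *admissible* if, for every $N$,

$$\rho_k\ge\big(k+D_k+\|f\|_{N,2k}\big)^N\quad\text{for all large }k.\tag{9}$$

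A method can compute such a sequence by taking an integer upper bound for $(k+D_k+\|f\|_{k,2k})^k$. If $\nabla f_0$ and each derivative of $f$ grow at most polynomially in $x$, as in a linear program, then $\rho_k=2^k$ is admissible.

Let $T_k$ be a grid obtained by dyadic subdivision of the boxes, fine enough that every point of $T$ is within $1/\rho_k$ of it. Each dyadic point belongs to $T_k$ for all large $k$. Put

$$\Lambda_k=\Big\{(\lambda_t)_{t\in T_k}:\ \lambda_t\ge0,\ \sum_t\lambda_t\le\rho_k\Big\},\qquad g_k(x)=\max\{0,\ \max_{t\in T_k}f(x,t)\}.$$

**Lemma 3:** Let $v(P)$ be finite and $\rho_k$ admissible. There is $\alpha>0$ such that, for all large $k$,

$$f_0(x)+\tfrac12\rho_kg_k(x)\ge v(P)-\rho_k^{-\alpha}\qquad(|x|\le k).$$

**Proof:** Take $N$ from Theorem 2. By (9), $k+D_k+\|f\|_{N,2k}=\rho_k^{o(1)}$.

If $g_k(x)\ge\rho_k^{-1/2}$, the left side is at least $f_0(0)-kD_k+\frac12\rho_k^{1/2}$, which tends to $+\infty$.

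Otherwise, for large $k$,

$$g(x)\le g_k(x)+\sqrt m\,\|f\|_{1,k}/\rho_k\le2\rho_k^{-1/2}.$$

By (7), $\operatorname{dist}(x,C)\le\rho_k^{-1/(2N)+o(1)}$, uniformly in $x$. The nearest feasible point then has norm at most $2k$, so $f_0(x)\ge v(P)-D_k\operatorname{dist}(x,C)$. We may take $\alpha=1/(3N)$.

Q.E.D.

Next we specify the perturbation. As in [10], it is a relative interior point of a cone built from affine minorants. Writing it as a series removes the need to know the dimension of that cone.

List as $h_0,h_1,\dots$ the constant function $1$ and the functions

$$f_0(x)-f_0(y)-\nabla f_0(y)(x-y),\qquad -f(y,t)-\nabla_xf(y,t)(x-y),$$

where $y$ is rational and $t$ is dyadic. These formulas express $h_i(x)$ as $a^i\cdot(f_0(x),x,1)$, with $a^i\in R^{n+2}$. Define

$$(w_0,w,w_1)=\sum_{i\ge0}\frac{2^{-i}a^i}{1+|a^i|},\qquad \omega(x)=w_0f_0(x)+wx+w_1.\tag{10}$$

A method can compute this vector to any accuracy. Since $w_0\ge0$, the function $\omega$ is convex. Let $S$ be the space of directions along which $f_0$ and all the $f(\cdot,t)$ are constant.

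**Lemma 4:** If $v(P)$ is finite, there are $\kappa>0$ and $K$ such that, for all large $k$ and all $x$,

$$\omega(x)\ge\kappa\,(1+\operatorname{dist}(x,S))-Kg_k(x).$$

**Proof:** Let $V$ be the span of the $a^i$, and suppose that $a^0,\dots,a^{i_0}$ span it. The tails of the series in (10) lie in $V$ and tend to zero. A sufficiently distant tail is thus a combination of $a^0,\dots,a^{i_0}$ whose coefficients are smaller in absolute value than their weights in (10). Consequently $\omega=\sum_{i\le i_1}\mu_ih_i$, with $i_1\ge i_0$ and every $\mu_i>0$.

For large $k$, convexity gives $h_i\ge-g_k$ for all $i\le i_1$. Hence

$$\omega\ge\sum_{i\le i_1}\mu_i|h_i|-Kg_k.$$

The sum, evaluated at $x$, is at least a positive multiple of the distance from $(f_0(x),x,1)$ to $V^\perp$.

It remains to show that $V^\perp\subseteq\{0\}\times S\times\{0\}$. Let $(z,e,b)\in V^\perp$. Then $b=0$, and by continuity $\nabla f_0(y)e=z$ and $\nabla_xf(y,t)e=0$ for all $y,t$. So $C$ contains a line with direction $e$, along which $f_0$ has slope $z$. Since $v(P)$ is finite, $z=0$ and $e\in S$.

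Q.E.D.

**Theorem 3:** Let $f$ belong to a quasianalytic class, and let (CP) be consistent. Let $\rho_k$ be admissible and $\theta_k=k^{-1/2}$. Then

$$\lim_{k\to\infty}\ \max_{\lambda\in\Lambda_k}\ \inf_{x\in R^n}\Big\{(1+\theta_kw_0)f_0(x)+\theta_k(wx+w_1)+\sum_{t\in T_k}\lambda_tf(x,t)\Big\}=v(P).\tag{11}$$

If $v(P)$ is finite, the $k$th term is at least $v(P)$ for all large $k$.

The numbers

$$u_k=\min_{|x|\le k}\{f_0(x)+\rho_kg_k(x)\}\tag{12}$$

also tend to $v(P)$. If (CP) has an optimal solution, then $0\le v(P)-u_k\le\rho_k^{-\alpha}$ for some $\alpha>0$ and all large $k$.

**Proof:** Put $\Phi_k=f_0+\theta_k\omega+\rho_kg_k$. Since $\Lambda_k$ is compact, the minimax theorem [14, Corollary 37.3.2] shows that the $k$th term of (11) equals $\inf\Phi_k$. The maximum is attained by upper semicontinuity.

For feasible $y$ we have $\Phi_k(y)\to f_0(y)$, and $u_k\le f_0(y)$ once $k\ge|y|$. So both upper limits are at most $v(P)$. This settles the case $v(P)=-\infty$.

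Let $v(P)$ be finite. The assertions about $u_k$ now follow from Lemma 3. Since $\Phi_k$ and $C$ are invariant under translations along $S$, we may work in $S^\perp$. For large $k$, Lemmas 3 and 4 give

$$\Phi_k(x)\ge v(P)-\rho_k^{-\alpha}+\theta_k\kappa(1+|x|)\ge v(P)+\theta_k\kappa|x|\qquad(x\in S^\perp,\ |x|\le k).$$

On the sphere $|x|=k$ this bound is $v(P)+\kappa\sqrt k$. It eventually exceeds $\Phi_k(y)$ for a fixed feasible $y\in S^\perp$. By convexity, $\Phi_k\ge v(P)$ outside the ball as well.

Q.E.D.

It remains to recognize inconsistent programs. Their violation $g$ may have infimum zero, so the size of $g$ alone does not identify them. We use two sequences of hypotheses.

Hypothesis $H_N$ says that there is a feasible point of norm at most $N$.

Hypothesis $I_N$ says that there are an affine subspace $L$, points $y,y'\in L$ of norm at most $N$, and a function

$$\varphi(x)=\sum_{i=1}^N\sum_{|\beta|\le N}c_{i\beta}\,\partial_t^\beta f(x,t_i),\qquad t_i\in T,\quad |c_{i\beta}|\le N,$$

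which satisfy these conditions:

*Condition 1:* The inequalities (8) hold for all $x\in R^n$.

*Condition 2:* $\varphi$ is convex and nonnegative on $L$.

*Condition 3:* Either $\varphi\ge1/N$ on $L$; or $\varphi(y')\le\varphi(y)-1/N$ and $\varphi(x+y'-y)\le\varphi(x)$ for all $x\in L$.

**Lemma 5:** The program is inconsistent if and only if some $I_N$ holds. There is a search, uniform in $N$ and using the oracle, that terminates exactly when $I_N$ is false. The same is true for $H_N$.

**Proof:** Let the program be inconsistent, and take $L=L_r$ and $\varphi$ from (B). By Lemma 1(b) and Theorem 2, $\varphi$ has the required form and satisfies Conditions 1 and 2 for large $N$.

If every recession direction of $\varphi$ on $L$ is a direction of constancy, then $\varphi$ attains its infimum [14, Theorem 27.1], which is therefore positive. Otherwise, there is a direction along which $\varphi$ never increases and somewhere decreases. In either case Condition 3 holds for large $N$.

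Conversely, suppose that $I_N$ holds and that $x$ is feasible. Then $\Delta_N(x)=0$, so $x\in L$ and $\varphi(x)=0$. The second alternative of Condition 3 must hold. It makes $\varphi$ vanish on the segment from $x$ to $x+y'-y$, and hence, by (F1), on the whole line. By convexity, $\varphi$ is constant on all parallel lines of $L$. This contradicts $\varphi(y')<\varphi(y)$.

For the search, describe $L$ by $y$ and an orthogonal projection matrix, and regard the alternative in Condition 3 as a two-valued parameter. The parameters of $I_N$ then range over an explicit compact set. Write points of $L$ as $\Pi_Lx$, and express convexity as midpoint convexity. Each condition becomes a family of weak inequalities between continuous quantities computable from the oracle.

If $I_N$ is false, every parameter value has a neighborhood on which one of these inequalities is strictly violated at fixed rational arguments. Finitely many such neighborhoods cover the parameter set, and exhaustive search finds a cover. If $I_N$ is true, there is no such cover.

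Finally, $H_N$ is false exactly when the computable number $\min_{|x|\le N}g(x)$ is positive.

Q.E.D.

**Theorem 4:** There is one method that converges on every program (CP) whose constraint function belongs to a quasianalytic class. It needs no knowledge of the class.

**Proof:** We use identification by enumeration, as in [6]. At stage $k$, run $k$ steps of each of the first $k$ searches for the list $H_1,I_1,H_2,I_2,\dots$. Select the first hypothesis not yet refuted. If it is an $I_N$, print $k$. If it is an $H_N$, compute $\rho_k$ as described after (9), and print a rational within $1/k$ of $u_k$. This is a finite computation, since (12) minimizes a computable continuous function over a ball.

By Lemma 5, some hypothesis is true, and the selection eventually settles on the first true one. If the program is inconsistent, the output tends to $+\infty$. If it is consistent, the output tends to $v(P)$ by Theorem 3.

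Q.E.D.

The method is not claimed to be efficient, and it does not certify the accuracy of any particular output.

## Section 4: Necessity of the Hypotheses

We now drop quasianalyticity. Two successive limits always suffice, since

$$v(P)=\lim_{R\to\infty}\lim_{\rho\to\infty}\min_{|x|\le R}\{f_0(x)+\rho g(x)\}.$$

To show that one limit does not suffice, we allow procedures more powerful than methods. An *extended method* may use arbitrary measurable, randomized decision rules. It makes finitely many queries before each output. Besides consulting the oracle, it may request:

- the exact function $f(\cdot,t)$ and all its $t$-derivatives, at a chosen $t$;
- the exact value of $\max_tf(x,t)$ and a maximizer, at a chosen $x$.

This covers discretization, random sampling of constraints, and exchange methods with exact separation.

**Theorem 5:** Suppose that $C^M$ is not quasianalytic. No extended method converges in probability to $v(P)$ on all linear programs with $n=3$, $T=[0,1]$ and $f\in C^M$ that have an optimal solution.

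Consequently, a method converging on all programs with $f\in C^M$ exists if and only if $C^M$ is quasianalytic.

**Proof:** We use the following result [9, Theorem 1.3.5]. If $a_0\ge a_1\ge\dots>0$ is summable, there is a nonzero smooth $\chi\ge0$, supported in $[0,\sum a_k]$, with $|\chi^{(k)}|\le2^k/(a_0\cdots a_k)$.

Take $a_0=\varepsilon$ and $a_k=\min\{\varepsilon,M_{k-1}/(kM_k)\}$. The sum tends to zero with $\varepsilon$, and $|\chi^{(k)}|\le K_\varepsilon2^kk!M_k$. By translation and multiplication by constants, we obtain nonzero functions $\chi_i\ge0$ with disjoint supports in $(0,1)$ and

$$|\chi_i^{(k)}|\le2^{k-i}k!M_k.$$

If the $\ell_i$ are affine functions whose coefficients are bounded by $1$, then

$$f(x,t)=\sum_i\chi_i(t)\ell_i(x)\tag{13}$$

is in $C^M$. Its constraints are equivalent to $\ell_i(x)\le0$ for all $i$.

Let $\sigma$ be a sequence of zeros and ones, let $\zeta\in[0,1)$, and put $\zeta_j=2^{-j}\lfloor2^j\zeta\rfloor$. For the list $\ell_i$, take $x_2-1$, followed for $j=1,2,\dots$ by

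$$\sigma_j(x_2-x_1/j),\qquad \zeta_j-x_3,\qquad x_3-\zeta_j-2^{-j}.$$

The last two families force $x_3=\zeta$. Let the objective be $-x_2$. The value is $-1$ if $\sigma$ has finitely many ones, and $0$ otherwise. It is attained in both cases.

Call a separation query a *hit* if its point has $x_3=\zeta$. Every other query can be given an answer that is determined, within this family, by a finite initial segment of the list:

- An approximation is computed by a fixed rule from a truncation of (13).
- A query at $t$ involves at most one term of (13).
- At a point with $x_3\ne\zeta$ the maximum is positive, so distant terms of (13) cannot attain it. We return the least maximizer.

There are only countably many initial segments. For a fixed random seed, the point queried at a first hit therefore lies in a fixed countable set. By Fubini's theorem, we can fix $\zeta$ so that, for every $\sigma$ with finitely many ones, almost surely no hit occurs. For such $\sigma$, each output is almost surely determined by finitely many terms of $\sigma$.

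Suppose that the outputs $U_k$ converge in probability to the value for every $\sigma$. Start with $\sigma^1=0$. Given $\sigma^r$ with finitely many ones, choose $k_r\ge r$ so that $U_{k_r}<-1/2$ with probability greater than $3/4$. Then choose $n_r$, beyond the last one of $\sigma^r$, so that $U_{k_r}$ is determined by the first $n_r$ terms with probability greater than $3/4$. Obtain $\sigma^{r+1}$ by setting term $n_r+1$ equal to one.

The limit sequence has infinitely many ones, so its program has value $0$. On that program, however, $U_{k_r}<-1/2$ with probability greater than $1/2$ for every $r$. This is a contradiction.

The final assertion follows by combining this with Theorem 4.

Q.E.D.

The same device defeats even an algorithm designed for a single program.

**Corollary 2:** There is a linear program with $n=2$, $T=[0,1]$, Gevrey coefficients and a computable oracle, whose value is finite and is not the limit of any computable sequence of rationals.

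**Proof:** Let $W_1,W_2,\dots$ be the standard list of recursively enumerable sets. Put

$$v_j=\sum_{e:\,|W_e|\ge j}4^{-e},\qquad v=\sum_{e:\,W_e\text{ infinite}}4^{-e}.$$

Then $v_j$ decreases to $v$. The pairs $(j,q)$ with $q$ rational and $0\le q<v_j$ can be effectively listed. Use the corresponding functions $q-x_1/j-x_2$ in (13). On disjoint rational intervals $(a_i,b_i)\subset(0,1)$, take

$$\chi_i(t)=2^{-i}\exp\Big(-\frac1{t-a_i}-\frac1{b_i-t}\Big),$$

extended by zero. These functions are uniformly computable and satisfy $|\chi_i^{(k)}|\le2^{-i}K^{k+1}(k!)^2$, with $K$ independent of $i$.

Minimize $x_2$. Each feasible point satisfies $x_2\ge v_j-x_1/j$ for all $j$, so $x_2\ge v$. Each point $(j,v_j)$ is feasible. Hence the value is $v$.

If $v$ were the limit of a computable sequence, its base-four digits, which are all $0$ or $1$, could be computed from the halting problem. This is impossible, since $\{e:W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete [17].

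Q.E.D.

Our last result explains why (9) involves derivatives of every order.

**Theorem 6:** Fix $p\ge0$, and let the oracle approximate the derivatives of $f$ only up to order $p$. No deterministic procedure using this oracle, computable or not, converges on all consistent programs with $n=2$, $m=1$, a linear objective, and a constraint function given on each box by an entire function.

**Proof:** Let $\gamma_\varepsilon$ be the normal density with mean $0$ and variance $\varepsilon^2$. For numbers $0<\varepsilon_j\le1/6$ to be chosen, put

$$\psi_j(y)=\int_0^\infty u\,\gamma_{\varepsilon_j}(y-j-u)\,du,\qquad h_r(y,t)=2-y+\sum_{j=1}^r2^{-j}\psi_j(y)e^{-t/\varepsilon_j}.$$

Each $\psi_j$ is entire. On the real line it is convex and satisfies $(y-j)_+\le\psi_j(y)\le(y-j)_++1$.

For complex $y$ with $|y|\le j/3$, we have $\operatorname{Re}\,(y-j-u)^2\ge j^2/3+u^2$. Therefore

$$|\psi_j(y)|\le e^{-j^2/(6\varepsilon_j^2)}\le e^{-j/\varepsilon_j}.$$

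The $j$th term of the series is thus at most $2^{-j}$ in modulus when $|y|\le j/3$ and $|t|\le j$. So $h_\infty$ is entire, however the $\varepsilon_j$ are chosen.

For $0\le r\le\infty$, let $P_r$ be the program

$$\inf x_1\quad\text{subject to}\quad x_1\ge-1,\qquad t^{p+1}\big(h_r(x_2,t)-x_1\big)\le0\ \ (0\le t\le1),$$

with the first constraint carried by a second box. All these programs are consistent.

For finite $r$, $h_r(y,t)\to-\infty$ uniformly in $t$ as $y\to\infty$, so the value is $-1$. For $r=\infty$, letting $t\to0$ shows that every feasible point satisfies

$$x_1\ge h_\infty(x_2,0)\ge\sum_j2^{-j}(j-x_2)_+\ge0.$$

The $a$th derivative of $t^{p+1}e^{-t/\varepsilon}$ is $O(\varepsilon^{p+1-a})$ on $[0,1]$. For $b\ge1$, $\psi_j^{(b)}=O(\varepsilon_j^{1-b})$. Hence the change from $P_{j-1}$ to $P_j$ tends to zero with $\varepsilon_j$, in the $C^p$ norm on every bounded set.

Run the procedure on $P_0$, always answering with at most half the permitted error. Whenever it prints a number below $-1/2$ on $P_r$, switch to $P_{r+1}$. Choose $\varepsilon_{r+1}$ so small that, for every earlier query, the change is at most $2^{-r-2}$ times the permitted error. All earlier answers then remain valid for every later program, including $P_\infty$.

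If the procedure converges on each $P_r$ with $r$ finite, infinitely many switches occur. The result is a valid run on $P_\infty$ with infinitely many outputs below $-1/2$, although the value of $P_\infty$ is nonnegative.

Q.E.D.

In particular, no sequence $\rho_k$ chosen independently of the data makes (12) converge on all consistent analytic programs, because such a rule could be carried out with $p=0$.
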